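# Unique Factorization of Finite Families of Soft Interventions with Unknown Targets: Characterization and Learning without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurring task in the experimental sciences is to trace the differences between datasets to changes in separate causal mechanisms. With unknown targets and latent confounders, the standard nonparametric solutions rely on faithfulness. We ask what can be recovered without it, from the fact that mechanisms can be combined freely. We assume finitely many mechanisms per variable and positive observed densities. The acyclic graph, the confounding and the functional forms are arbitrary.

First, we prove that the unlabeled family of all interventional distributions has a unique factorization into *prime* factors. Every causal model that generates the family distributes these same primes among its districts (c-components). This characterizes equivalence of such models.

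Second, we show that the primes, and hence the distributions under all of the possibly exponentially many combinations of interventions, can be recovered exactly with high probability from $O(n\log n)$ random environments on $n$ variables. This holds in the sample limit when each district's factor takes at most $k$ values, each with probability at least $w$ given the other districts, for fixed and known $k,w$. If the variables are seen only through an unknown injective map, $O(n^2)$ environments suffice. The general algorithm takes exponential time. For directly observed variables, polynomially many environments and operations on densities suffice when each district together with its parents has bounded size.

## 1 Introduction

A causal model describes a system as a collection of mechanisms, each of which can be replaced while the others stay intact. This property, called autonomy or modularity [2, 23], is what allows the model to predict experiments that were never run. In many applications, such as drug screens, data come from several environments, and it is not known which mechanisms were replaced in each.

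Jaber, Kocaoglu, Shanmugam and Bareinboim [9] treat this setting in the presence of latent confounders. They attach an identifier to each mechanism, so that a mechanism may recur across environments. They then characterize the invariances implied by a graph and its targets, and give a sound and complete algorithm, Ψ-FCI. Its guarantee requires *c-faithfulness*: every independence or invariance in the data must be implied by the graph and the targets.

This can fail in very simple systems. Let
$$X=a+N_1,\qquad Y=X+b+N_2,\qquad a,b\in\{0,1\},\tag{1}$$
with independent standard normal noises. The environments $(a,b)=(0,1)$ and $(1,0)$ have the same $P(Y)$, while $(0,0)$ and $(0,1)$ have the same $P(X)$. The collider rule of Ψ-FCI therefore reports $X\leftrightarrow Y$, which is wrong. Yet the four distributions carry a further signal: they are all the combinations of two mechanisms for $X$ with two mechanisms for $Y$.

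In this paper, we study that signal. Can a family of distributions be assembled from freely combinable parts in two incompatible ways? For sets of numbers the answer is yes, since $\{0,1\}+\{0,2,4\}=\{0,3\}+\{0,1,2\}$. We prove that for finite families of positive densities it is no, whatever cancellations occur.

Several approaches already exploit separately changing mechanisms [7, 8, 16], under faithfulness and some form of causal sufficiency. Recent work weakens faithfulness using hard interventions [13], or obtains identifiability by keeping the structural functions fixed [14]. Unseen combinations of interventions can be predicted when the factorization and the intervention labels are given [3]. We allow arbitrary confounding and arbitrary soft changes, with no labels. In exchange, we need finitely many mechanisms and a design in which all their combinations are possible. Appendix C gives a detailed comparison.

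Our contributions, all for finite sets of mechanisms and positive densities, are as follows.

1. We prove that the family of interventional distributions has a unique prime factorization, and characterize when two models with latent confounders generate the same family (Theorems 1 and 2).
2. We prove that a small set of changes that is almost a factor of the family is exactly a factor (Theorem 3). This yields exact recovery of the family, in the sample limit, from $O(n\log n)$ random unlabeled environments (Theorem 4). Both results assume that each district has boundedly many variants, each with conditional probability bounded below.

## 2 Preliminaries

Bold letters denote sets of variables. The observed variables $\mathbf V=\{V_1,\dots,V_n\}$, $n\ge2$, take values in standard Borel spaces with σ-finite reference measures. All distributions of $\mathbf V$ are assumed to have almost everywhere positive densities with respect to the product measure. Functions that agree almost everywhere are identified. For sets of functions, $A+B=\{a+b:a\in A,b\in B\}$, and $A-B$ is defined likewise.

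**Models.** A causal graph $\mathcal D$ is a DAG over $\mathbf V\cup\mathbf L$ in which the latent nodes $\mathbf L$ are roots. Every node is its own ancestor. A *mechanism* is a conditional distribution of a node given its parents; for observed nodes it has a density. A *model* $\langle\mathcal D,\mathcal M\rangle$ assigns a finite nonempty set of mechanisms to each node, latent nodes included.

An *environment* selects one mechanism per node. It corresponds to an interventional target with mechanism identifiers in [9]. The *family* of the model is the unlabeled set
$$\mathcal X=\{\log P(\mathbf v): P\text{ arises in some environment}\}.$$

**Districts.** Link two observed nodes if they share a latent parent. The connected components are the *districts*. We write $Pa(\mathbf C)$ for a district together with its observed parents. The *mechanisms of* $\mathbf C$ are those of its members and of their latent parents $\mathbf L_{\mathbf C}$.

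We use the factorization of Tian and Pearl [21]. Number $\mathbf V$ topologically and put
$$q_{\mathbf C,i}=\int\prod_{V_j\in\mathbf C,\ j\le i}P(v_j\mid pa_j)\,dP(\mathbf l_{\mathbf C}).$$
Then $P(v_1,\dots,v_i)=\prod_{\mathbf C}q_{\mathbf C,i}$. Hence, for $V_i\in\mathbf C$,
$$\kappa_i:=\log P(v_i\mid v_1,\dots,v_{i-1})=\log(q_{\mathbf C,i}/q_{\mathbf C,i-1}).\tag{2}$$
So $\kappa_i$ depends only on the mechanisms of $\mathbf C$, and is a function only of variables in $Pa(\mathbf C)$.

The *library* $A_{\mathbf C}$ is the set of values of the log c-factor $\sum_{V_i\in\mathbf C}\kappa_i$ over all environments. Different districts have disjoint sets of mechanisms, so
$$\mathcal X=\sum_{\mathbf C}A_{\mathbf C}.\tag{3}$$

## 3 Interventional Equivalence without Faithfulness

In this section, we determine how much of (3) is fixed by its left-hand side.

**Definition 1 (Equivalence).** Two models are *equivalent* if they have the same family.

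**Definition 2 (Factorization).** A *factorization* of a finite set $\mathcal X$ of log-densities is an identity $\mathcal X=A_1+\dots+A_s$, where the $A_i$ are finite nonempty sets of measurable functions. Each $A_i$ is a *factor* of $\mathcal X$. A factor is *prime* if it has at least two elements and is not a sum of two sets with at least two elements each.

Normalization restricts such sums strongly. All proofs are in Appendices A and B.

**Lemma 1.** *Let $\mathcal X=A_1+\dots+A_s$ be a factorization.*

*(a) No member of $\mathcal X$ is a convex combination of the others.*

*(b) Nonzero differences $d_i\in A_i-A_i$, taken from distinct factors, are linearly independent.*

*(c) Every $f\in\mathcal X$ has a unique expression $f=\sum_i\alpha_i(f)$ with $\alpha_i(f)\in A_i$.*

We call $\alpha_i(f)$ the $i$-th *coordinate* of $f$. Shifting a fixed function from one factor to another preserves the sum. To remove this freedom, we *anchor* a factorization at $f_0\in\mathcal X$ by replacing each $A_i$ with $A_i-\alpha_i(f_0)$. The anchored factors contain $0$, consist of log-likelihood ratios, and sum to $\mathcal X-f_0$.

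**Theorem 1 (Unique Factorization).** *Let $\mathcal X$ be a finite set of logarithms of positive probability densities on any measure space. Let $(A_i)$ and $(B_j)$ be two factorizations anchored at the same member of $\mathcal X$. Then*
$$A_i=\sum_j(A_i\cap B_j)\quad\text{and}\quad B_j=\sum_i(A_i\cap B_j)\qquad\text{for all }i,j.$$
*Consequently, for each anchor, $\mathcal X$ has exactly one anchored factorization into primes, up to order. Every anchored factorization is obtained by partitioning these primes into groups, possibly empty, and summing each group.*

The theorem mentions neither a graph nor variables. The primes are therefore preserved by any invertible transformation of the observations. Their coordinates give each distribution canonical mechanism identifiers.

Applied to (3), the theorem gives the following characterization.

**Theorem 2 (Characterization).** *Two models are equivalent if and only if their families share a member $f_0$ such that anchoring their libraries at $f_0$ and splitting each into primes produces the same set of primes.*

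*In particular, suppose that in two equivalent models every library with more than one element is prime. Then these libraries correspond one to one and coincide after anchoring.*

Thus two exponentially large families with a known common member can be compared through their libraries alone. A library of two or three elements is always prime, since sizes multiply by Lemma 1(c).

**Example 1.** Consider $X\to Z\to Y$ with a latent parent of $X$ and $Y$. Give $X$ and $Z$ two mechanisms each, producing four distinct distributions. The primes are the two values of $\log[P(x)P(y\mid x,z)]$ and the two values of $\log P(z\mid x)$. Every equivalent model with two varying districts has these same anchored libraries, for every choice of the numerical parameters.

Finiteness cannot be dropped from Theorem 1.

**Example 2.** Let $(a,b)$ range over $\mathbb R^2$ in (1). The same family is generated by $Y\to X$, with free parameters $a+b$ for $P(Y)$ and $a-b$ for $P(X\mid Y)$. Anchored at $(0,0)$, every intersection $A_i\cap B_j$ is $\{0\}$.

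Theorem 1 also constrains the graph. Say that a district $\mathbf C$ *moves* $\mathbf Y\subseteq\mathbf V$ if two environments that differ only in the mechanisms of $\mathbf C$ give different distributions of $\mathbf Y$.

**Corollary 1.** *If $\mathbf C$ moves $\mathbf Y$ in one model, then every equivalent model has a district $\mathbf C'$ that contains an ancestor of $\mathbf Y$ and satisfies $\mathbf C\cap Pa(\mathbf C')\neq\emptyset$. Here ancestors and parents refer to the second model.*

Under confounding, districts cannot be replaced by individual targets in this statement.

**Example 3.** Let $L$ be a latent fair bit, $X=L\oplus N$ and $Y=X\oplus L$. The private noise $N$ of $X$ equals $1$ with probability $1/2$ or $1/3$. Then $X$ is a fair bit independent of $Y=N$. This model, whose only target is $X$, is equivalent to an edgeless model whose only target is $Y$.

### 3.1 Markovian Case

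Without confounders, districts are single variables, and Corollary 1 identifies causal directions.

**Corollary 2.** *Consider two equivalent models without latent nodes.*

*(a) If $X$ moves $Y$ in one, then $X$ is an ancestor of $Y$ in the other.*

*(b) If, in one of them, every variable moves each of its children, then each distribution in the family has the same mechanisms in both. If neither graph has an edge that all mechanisms ignore, the graphs are then equal.*

Part (a) has no hypothesis about cancellations. In (1), it forces $X\to Y$ among Markovian models. The hypothesis of (b) is a weak form of the influentiality condition of [20]: it asks for one visible effect per edge, in some environment.

## 4 Learning Algorithm: Soundness and Completeness

The family can be exponentially large, so only a small part of it will be observed. We now learn it from environments drawn independently from an unknown law, which induces a law $\pi$ on $\mathcal X$. As in [9], we work in the sample limit: the distribution of each observed environment is known exactly.

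**Definition 3 ($(k,w)$-design).** Let $k\ge2$ and $0<w\le1/2$. A model and a law $\pi$ form a *$(k,w)$-design* if every library has at most $k$ elements, and each element has probability at least $w$ conditionally on the coordinates of all other districts.

For instance, let the nodes choose independently among at most $k_0$ mechanisms, each with probability at least $w_0$. Suppose each district, with its latent parents, has at most $\tau$ varying nodes. This is a $(k_0^\tau,w_0^\tau)$-design, whatever the degrees and district sizes. Definition 3 also permits dependent choices.

Random environments can only show that a candidate factor works most of the time. One might fear that an unfaithful model hides its exceptions in an exponentially small part of the family. The next theorem rules this out. Put
$$\gamma=\max\{\,w^k/n,\ w^{k^{k+1}}\}.$$
Say that $f$ is *covered by $B$ within* a set $\mathcal Y$ if some translate of $B$ contains $f$ and is contained in $\mathcal Y$.

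**Theorem 3 (Rigidity).** *Consider a $(k,w)$-design with at most $n$ districts, and a nonempty set $B$ of at most $k$ functions. Either $B$ is a factor of $\mathcal X$, or*
$$\pi\{f: f\text{ is not covered by }B\text{ within }\mathcal X\}\ge\gamma.$$

The second term in $\gamma$ depends neither on the number of variables nor on the strength of any effect.

We cannot test containment in $\mathcal X$ directly, because $\mathcal X$ is unknown. Instead, we test each explanation of the data against all its competitors. A *hypothesis* $H$ is a tuple of at most $n$ sets, each of at most $k$ functions, whose sum $\Sigma H$ consists of log-densities. From a batch $f_1,\dots,f_m$ we build a list of hypotheses in one of two ways.

**List O (observed variables).** Take every ordering of $\mathbf V$ and every partition of $\mathbf V$. For each part $\mathbf C$, collect the values of $\sum_{V_i\in\mathbf C}\log P(v_i\mid\text{predecessors of }V_i)$ over the batch. Keep the resulting tuple if each part shows at most $k$ values.

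**List U (unknown variables).** Take all sizes $k_1,\dots,k_n\le k$. For a label $g\in\prod_j\{1,\dots,k_j\}$, let $e(g)=\sum_je_{j,g_j}$, where the $e_{j,a}$ are the standard basis vectors of $\mathbb R^{\sum_j k_j}$. Let $E$ be the span of all $e(g)$.

Consider every way of labeling a subset of the batch so that the vectors $e(g)$ of its labels form a basis of $E$. Let $T$ be the linear map that sends these vectors to the corresponding batch members and vanishes on $E^\perp$. Put $B_j=\{Te_{j,a}:a\le k_j\}$. Keep $(B_j)$ if it is a hypothesis whose sum contains the whole batch.

---

**Algorithm 1** FACTOR

**Input:** two batches of $m$ distributions, and $n,k,w$.
**Output:** a member of $\mathcal X$ and the primes anchored at it.

**Phase I: Hypotheses.** Build List O or List U from the first batch.

**Phase II: Comparison.** For all listed $H,H'$ and each set $B$ in $H$, count the members of the second batch that are not covered by $B$ within $\Sigma H'$. Accept $H$ if all its counts are at most $\gamma m/2$.

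**Phase III: Primes.** Take any accepted $H$ and anchor it at $f_1$. Return $f_1$ and the primes of its sets.

---

**Theorem 4 (Soundness and Completeness).** *For all $k,w$ there is a constant $c$ such that, for every $(k,w)$-design and every $\delta\in(0,1)$, Algorithm 1 returns the prime factorization of $\mathcal X$ with probability at least $1-\delta$ in each of the following cases.*

*(a) The $n$ variables are observed, List O is used, and $m\ge c\,(n\log n+\log(1/\delta))$.*

*(b) Only the distributions of $h(\mathbf V)$ are observed, for an unknown bimeasurable injection $h$ shared by all environments. There are at most $n$ districts, List U is used, and $m\ge c\,(n^2+\log(1/\delta))$. The output then factors the family of $h(\mathbf V)$.*

The output is sound in that every combination of the returned primes is the distribution of an actual environment. It is complete in that every environment's distribution arises this way. By Theorem 2, it determines the equivalence class of the model in case (a).

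In case (b), at least $n-1$ environments are necessary. Take $n$ independent unit-variance Gaussians with means $\pm1$, and let $h$ be a uniformly random rotation. Given at most $n-2$ observed mean vectors, the conditional law of $h$ is invariant under a circle of rotations that fix them. Only finitely many rotations give any one family, so every guess is correct with probability zero.

### 4.1 A Polynomial Algorithm for Bounded Districts

Both lists can be exponentially long. This can be avoided when in-degrees and district sizes are bounded, the regime studied in [1]. By an *operation* we mean marginalizing a density, forming a linear combination of log-densities, or finding the linear relations among finitely many such functions.

**Theorem 5.** *Fix $k,w,d$. Consider $(k,w)$-designs with $n$ observed variables in which $|Pa(\mathbf C)|\le d$ for every district. The prime factorization of $\mathcal X$ can be recovered with probability at least $1-\delta$, using a number of environments and operations polynomial in $n$ and $1/\delta$.*

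## 5 Conclusion

We studied soft interventions with unknown targets under latent confounding, with finitely many mechanisms and positive densities. Modularity determines a unique set of prime factors, with no faithfulness assumption. Under a $(k,w)$-design with fixed $k,w$, a nearly linear number of exactly known distributions determines these primes and every unseen combination of them.

Several questions remain open. The constant in Theorem 4 grows very fast with $k$, and we have not shown that its rates are optimal. We have no polynomial algorithm for unrestricted graphs, and no guarantee for finitely many samples per environment.

## Broader Impact

Predicting untested combinations of interventions could reduce the number of experiments needed in the life sciences. The guarantees here concern exact distributions and freely combinable mechanisms. Both conditions need scrutiny before a prediction informs a treatment.

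## A Proofs of Section 3

We use four standard facts about a convex polytope (see [25] for background).

- Its graph is connected.
- Its cone at a vertex is generated by the edges at that vertex, and these edges span exactly the extreme rays of the cone.
- Every cycle of its graph is an integer combination of boundaries of two-dimensional faces, since the polytope is a contractible cell complex.
- In the plane, a sum of polytopes with $p$ and $q$ vertices has at most $p+q$ vertices.

**Proof of Lemma 1.** (a) Suppose $f=\sum_j\lambda_jf_j$ is a convex combination of at least two distinct members, with positive weights. By strict convexity, $e^f\le\sum_j\lambda_je^{f_j}$, with strict inequality on a set of positive measure. Both sides integrate to one, a contradiction.

(b) Suppose $\sum_ic_id_i=0$ nontrivially. Replacing $d_i$ by $-d_i$ where needed and rescaling, assume $c_i\ge0$ and $\sum_ic_i=1$. Write $d_i=a_i'-a_i$ with $a_i,a_i'\in A_i$. Let $f=\sum_ia_i$, choosing arbitrary elements in the unused factors. Then each $f+d_i$ belongs to $\mathcal X\setminus\{f\}$, and $f=\sum_ic_i(f+d_i)$. This contradicts (a).

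(c) Subtracting two different expressions would contradict (b). ∎

By Lemma 1(a), $\mathcal X$ is the vertex set of the polytope $\operatorname{conv}\mathcal X$. We work in the finite-dimensional space spanned by the factors under discussion.

**Lemma 2.** *Let $\mathcal X=\sum_iA_i$ be a factorization.*

*(a) The endpoints of an edge of $\operatorname{conv}\mathcal X$ differ in exactly one coordinate, called the color of the edge.*

*(b) The vertices with prescribed values on any set of coordinates induce a connected subgraph.*

*(c) A two-dimensional face either has edges of one color only, or is a parallelogram whose opposite sides have equal colors.*

*Proof.* The maximizers of a linear functional on $\mathcal X$ form the set $\sum_iF_i$, where $F_i$ is its set of maximizers on $A_i$. By Lemma 1(c), the corresponding face has $\prod_i|F_i|$ vertices. This proves (a).

For (c), suppose that more than one $F_i$ has at least two elements. The vertex set is then a sum of two planar sets of sizes $p,q\ge2$, and it has $pq$ elements. Hence $pq\le p+q$, so $p=q=2$, and the face is the stated parallelogram.

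For (b), let $A$ be the sum of the prescribed factors and $a\in A$ the sum of the prescribed values. The functionals whose unique maximizer on $A$ is $a$ form a convex set $N$. Every maximizer on $\mathcal X$ of a functional in $N$ has the prescribed values.

Let $f,g$ have these values. The functionals uniquely maximized on $\mathcal X$ at $f$ form a nonempty open subset of $N$, and likewise for $g$. The functionals whose maximizing face has dimension at least two lie in finitely many subspaces of codimension two. We can therefore join the two open sets by a segment in $N$ that avoids those subspaces. Along this segment, the maximizing faces are vertices and edges, and they trace a path from $f$ to $g$. ∎

**Proof of Theorem 1.** Translate $\mathcal X$ so that the anchor is $0$. Let $\alpha_i$ and $\beta_j$ be the coordinates in the two anchored factorizations. By Lemma 2(a), every edge has a pair of colors.

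*Step 1: constructing the pieces.* For an edge traversed from $f$ to $g$, put $\omega_{ij}(f,g)=g-f$ if its colors are $(i,j)$, and $\omega_{ij}(f,g)=0$ otherwise.

We claim that $\omega_{ij}$ sums to zero around every two-dimensional face. If all edges of the face have the same pair of colors, the sum either telescopes or has only zero terms. Otherwise, Lemma 2(c) shows that the face is a parallelogram whose opposite sides have the same color in both colorings. The contributions of opposite sides then cancel.

Hence $\omega_{ij}$ sums to zero around every cycle. Define $r_{ij}(f)$ as its sum along any path from $0$ to $f$. Then
$$\alpha_i=\sum_jr_{ij},\qquad\beta_j=\sum_ir_{ij},\tag{4}$$
because in each identity both sides vanish at $0$ and have the same increment along every edge.

*Step 2: rows and columns.* Suppose $\alpha_i(f)=\alpha_i(g)$. By Lemma 2(b), some path from $f$ to $g$ has no edge of first color $i$. So $r_{ij}(f)=r_{ij}(g)$ for all $j$. Thus row $i$ of the matrix $r(f)=(r_{ij}(f))$ depends only on $\alpha_i(f)$. Symmetrically, column $j$ depends only on $\beta_j(f)$.

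*Step 3: the entries combine freely.* Take $f,g\in\mathcal X$ and a position $(i,j)$. Obtain $f'\in\mathcal X$ from $f$ by replacing $\alpha_i(f)$ with $\alpha_i(g)$. Its matrix has row $i$ from $r(g)$ and all other rows from $r(f)$.

Now obtain $f''\in\mathcal X$ from $f$ by replacing $\beta_j(f)$ with $\beta_j(f')$. Its matrix equals $r(f)$ except at position $(i,j)$, where it equals $r_{ij}(g)$.

So the matrices $r(f)$ fill the whole product of the sets $R_{ij}=r_{ij}(\mathcal X)$. By (4), $A_i=\sum_jR_{ij}$ and $B_j=\sum_iR_{ij}$.

*Step 4: identifying the pieces.* Each $R_{ij}$ contains $0$, so $R_{ij}\subseteq A_i\cap B_j$. Conversely, let $f\in A_i\cap B_j$. Then $f\in\mathcal X$, and all its coordinates other than $\alpha_i$ and $\beta_j$ vanish. By Step 2, $r(f)$ vanishes outside position $(i,j)$. Hence $f=r_{ij}(f)\in R_{ij}$.

*Step 5: primes.* A prime factorization exists, because sizes multiply and repeated splitting must stop. If all $A_i$ are prime, then in $A_i=\sum_jR_{ij}$ exactly one term differs from $\{0\}$, and that term equals $A_i$. Each $B_j$ is therefore the sum of a group of the $A_i$, and the groups partition them. If the $B_j$ are prime too, each group has one member. ∎

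**Proof of Theorem 2.** By (3), splitting the anchored libraries of a model gives a prime factorization of its family. Its primes are distinct by Lemma 1(b). If the families are equal, the two sets of primes coincide by Theorem 1. Conversely, a family equals $f_0$ plus the sum of its anchored primes. The last statement is the case in which no library splits. ∎

Two observations are used below. Let $\mathcal F_{<i}$ be the space of functions of $v_1,\dots,v_{i-1}$, with $\mathcal F_{<1}$ the constants.

**(N1)** Two log-conditionals of $V_i$ given its predecessors that differ by a member of $\mathcal F_{<i}$ are equal. Indeed, both conditionals integrate to one over $v_i$.

**(N2)** For $V_i\in\mathbf C$, the coordinate of $\mathbf C$ determines $\kappa_i$. Indeed, two choices of mechanisms of $\mathbf C$ with the same c-factor, combined with one fixed choice elsewhere, give the same distribution and hence the same conditionals.

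**Proof of Corollary 1.** Let $f_0$ and $f_0+t$ witness that $\mathbf C$ moves $\mathbf Y$. Anchor both models at $f_0$, and let $B_j$ be the library of the district $\mathbf C_j'$ of the second model. Since $t\in A_{\mathbf C}$, Theorem 1 gives $t=\sum_jt_j$ with $t_j\in A_{\mathbf C}\cap B_j$.

Add the $t_j$ to $f_0$ one at a time. Some step changes the distribution of $\mathbf Y$. In the second model, this step is realized by changing only mechanisms of $\mathbf C_j'$. Hence $\mathbf C'_j$ contains an ancestor of $\mathbf Y$, and $t_j$ is a nonzero function of $Pa(\mathbf C_j')$.

In the first model, $t_j=\sum_{V_i\in\mathbf C}\Delta_i$, where $\Delta_i$ is a difference of two values of $\kappa_i$. Take the largest $i$ with $\Delta_i\ne0$. By (N1), $t_j$ depends on $v_i$. So $V_i\in\mathbf C\cap Pa(\mathbf C_j')$. ∎

**Proof of Corollary 2.** (a) By Corollary 1, in the second model $X$ is an ancestor of $Y$ or a parent of one.

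(b) By (a), every topological order of the second graph is a topological order of the first. In both models, the mechanism of a variable is its conditional given its predecessors in this order. If no edge is ignored, its parents are exactly the other variables on which some such conditional depends. ∎

## B Proofs of Section 4

Coordinates now refer to the true factorization (3), written $\mathcal X=\sum_iA_i$. For a set $I$ of coordinates, an *$I$-block* consists of all members of $\mathcal X$ with given values outside $I$. An *$i$-line* is an $\{i\}$-block. Two members are *neighbors* if they differ in one coordinate.

Definition 3 says that $\pi(f)\ge w\,\pi(\text{$i$-line of }f)$ for all $f$ and $i$. For $i\notin I$, an $(I\cup\{i\})$-block is the union of the $i$-lines through one $I$-block. Induction therefore gives $\pi(f)\ge w^{|I|}\pi(\text{$I$-block of }f)$. Hence, for any $\mathcal U\subseteq\mathcal X$,
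$$\pi(\mathcal U)\ge w^{|I|}\,\pi(\text{union of the $I$-blocks that meet }\mathcal U).\tag{5}$$

### B.1 Rigidity

Fix $B$ with $|B|\le k$. In this subsection, "covered" means covered by $B$ within $\mathcal X$. Let $W=\{y:y+B\subseteq\mathcal X\}$, so that the covered members form the set $\mathcal X'=W+B$. Then $B$ is a factor if and only if $\mathcal X'=\mathcal X$.

Let $J$ be the set of coordinates $i$ for which $A_i-A_i$ and $B-B$ share a nonzero element. The span of $B-B$ has dimension at most $k-1$, so Lemma 1(b) gives $|J|\le k-1$.

**Lemma 3.** *If all members of one $J$-block and all their neighbors are covered, then $B$ is a factor.*

*Proof.* Let $f$ belong to the block. By Lemma 2(a), every edge of $\operatorname{conv}\mathcal X$ at $f$ ends at a neighbor of $f$, hence in $\mathcal X'$. Since $\mathcal X'\subseteq\mathcal X$, the two polytopes have the same cone at $f$. No three members of $\mathcal X$ are collinear, so they also have the same edges at $f$.

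Consider a translate $y+B\subseteq\mathcal X$ that meets the block. Lemma 2(b), applied to the factorization $\mathcal X'=W+B$, shows that this translate is connected by edges of $\operatorname{conv}\mathcal X'$.

Take such an edge with one endpoint in the block. It is an edge of $\operatorname{conv}\mathcal X$, so it changes a single coordinate. It does so by a vector in $B-B$, so that coordinate is in $J$. The other endpoint is therefore in the block too, and by connectivity the whole translate lies in the block.

Thus the block is a union of translates of $B$. All $J$-blocks are translates of each other, so every member of $\mathcal X$ is covered. ∎

The next lemma uses the causal order to control which coordinates a translation can change.

**Lemma 4.** *Let $\rho$ assign values to a set $S$ of coordinates, and let $t$ be a function. Then $\rho$ can be extended to at most one more coordinate so that the following holds. Whenever $f\in\mathcal X$ agrees with the extension and $f+t\in\mathcal X$, the members $f$ and $f+t$ agree outside $S$.*

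*Proof.* Call $f\in\mathcal X$ *offending* if it agrees with $\rho$, and $f+t$ is a member of $\mathcal X$ that differs from $f$ outside $S$. We may assume that an offending member exists.

For offending $f$, put $\Delta_i(f)=\kappa_i(f+t)-\kappa_i(f)$. These functions sum to $t$, and $\Delta_j(f)\in\mathcal F_{<i}$ for $j<i$. Hence
$$\Delta_i(f)\equiv t-\sum_{j>i}\Delta_j(f)\pmod{\mathcal F_{<i}}.\tag{6}$$
Let $u(f)$ be the largest $i$ such that $\Delta_i(f)\ne0$ and the district of $V_i$ is not in $S$.

Take offending $f,g$ and put $u=\max\{u(f),u(g)\}$. We show by downward induction that $\Delta_i(f)=\Delta_i(g)$ for $i>u$.

- If the district of $V_i$ is not in $S$, both sides vanish.
- Otherwise, $\kappa_i(f)=\kappa_i(g)$ by (N2). By (6) and the induction hypothesis, $\kappa_i(f+t)$ and $\kappa_i(g+t)$ are congruent modulo $\mathcal F_{<i}$. They are equal by (N1).

Now (6) gives $\Delta_u(f)\equiv\Delta_u(g)$ modulo $\mathcal F_{<u}$. One of the two is nonzero, so by (N1) neither lies in $\mathcal F_{<u}$. Consequently, all offending members have the same index $u$, and the same nonzero class of $\Delta_u$ modulo $\mathcal F_{<u}$.

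Choose a linear functional $\ell$ that vanishes on $\mathcal F_{<u}$ and equals $1$ on this class. Extend $\rho$ by giving the district of $V_u$ a value that maximizes $\ell(\kappa_u)$. An offending $f$ that agreed with the extension would satisfy $\ell(\kappa_u(f+t))=\ell(\kappa_u(f))+1$, which exceeds the maximum. ∎

**Proof of Theorem 3.** Suppose $B$ is not a factor, and let $\mathcal U$ be the set of uncovered members.

*First bound.* By Lemma 3, for every $f$ there is a coordinate $i$ such that the $(J\cup\{i\})$-block of $f$ meets $\mathcal U$. Apply (5) and sum over the at most $n$ choices of $i$. This gives $1\le n\,w^{-k}\pi(\mathcal U)$.

*Second bound.* We build a set $J'$ of coordinates, disjoint from $J$, and an assignment $\rho'$ to it. Both start empty. Go through all pairs $(z,t)$, where $z$ is an assignment to $J$ and $t\in(B-B)\setminus\{0\}$. For each pair, apply Lemma 4 to $t$ and the current assignment $(z,\rho')$. Add the new coordinate and its value, if any, to $J'$ and $\rho'$.

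At the end, $I=J\cup J'$ satisfies
$$|I|\le(k-1)+k^{k-1}\cdot k(k-1)\le k^{k+1}.$$
Moreover, if $f$ agrees with $\rho'$, then every translate of $B$ that contains $f$ and lies in $\mathcal X$ is contained in the $I$-block of $f$.

Suppose some $I$-block is entirely covered. Inside it, take the $J$-block that agrees with $\rho'$, and let $f$ belong to this $J$-block. The neighbors of $f$ along coordinates in $I$ lie in the $I$-block, so they are covered.

Consider a coordinate $i\notin I$. A translate of $B$ that covers $f$ is constant in coordinate $i$. Changing that coordinate therefore shifts it to another translate inside $\mathcal X$. So the neighbors of $f$ along $i$ are covered as well. By Lemma 3, $B$ is a factor, a contradiction.

Hence every $I$-block meets $\mathcal U$, and (5) gives $\pi(\mathcal U)\ge w^{k^{k+1}}$. ∎

### B.2 Algorithm 1

**Proof of Theorem 4.** In case (b), composition with $h$ identifies functions of the observations with functions of $\mathbf V$. Changing the reference measure, for example to the first observed distribution, only translates $\mathcal X$. So Theorem 3 and Lemma 4 apply in both cases. Put $N=nk$ and $\varepsilon=\gamma w/4$.

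*Step 1: the true libraries are listed.* Pad the true factorization with singletons to length $n$, and give each $f\in\mathcal X$ its true label vector $e(f)\in E$.

For any proper subspace of $E$, take a nonzero linear functional on $E$ that vanishes on it. Its value at $e(f)$ is a sum of functions of the individual coordinates of $f$, and is not identically zero. Either this sum is a nonzero constant, or it is nonconstant on every $i$-line for some $i$. By (5), it is nonzero with probability at least $w$.

Thus each new environment enlarges the span of the observed label vectors with probability at least $w$, until that span is $E$. If $wm\ge2N$, a Chernoff bound shows that the first batch fails to span $E$ with probability at most $e^{-wm/8}$.

When the batch spans $E$, it shows every element of every library. Either list then contains a hypothesis $H^*$ whose sets are translates of the $A_i$, with $\Sigma H^*=\mathcal X$.

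*Step 2: every listed hypothesis contains most of the family.* Each listed hypothesis is determined by $N$ batch members, with repetitions allowed, and one of $\Lambda$ descriptions.

- For List O, choose one member for each value of each part. The description is the ordering and the partition, so $\Lambda\le n^{2n}$.
- For List U, choose the labeled members. The description consists of the sizes and the labels, so $\Lambda\le k^{n(N+1)}$.

Fix the indices and the description, and condition on the indexed members. If the resulting hypothesis misses probability more than $\varepsilon$, its sum contains the rest of the batch with probability at most $(1-\varepsilon)^{m-N}$. So, except with probability $m^N\Lambda(1-\varepsilon)^{m-N}$,
$$\pi(\mathcal X\setminus\Sigma H)\le\varepsilon\quad\text{for every listed }H.\tag{7}$$

*Step 3: the comparisons are correct.* Condition on a first batch for which Steps 1 and 2 succeed.

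If $f$ is not covered by $A_i$ within $\Sigma H'$, then the $i$-line of $f$ leaves $\Sigma H'$. By (5) and (7), this has probability at most $\varepsilon/w=\gamma/4$. On the other hand, if $B$ is not a factor of $\mathcal X$, then by Theorem 3 a member is not covered by $B$ within $\Sigma H^*$ with probability at least $\gamma$.

There are at most $n(m^N\Lambda)^2$ comparisons. By Chernoff bounds, except with probability $n(m^N\Lambda)^2e^{-\gamma m/12}$, the hypothesis $H^*$ is accepted and every set in every accepted hypothesis is a factor of $\mathcal X$.

*Step 4: an accepted hypothesis is exact.* Let $H$ be accepted. By Theorem 1, each of its sets is a translate of a sum of primes of $\mathcal X$. By Lemma 1(b) applied to $\Sigma H$, no prime is used twice. So $\Sigma H$ is a translate of a sum $Z$ of distinct primes.

Suppose that a prime $R$ is unused, and take a nonzero $d\in R-R$. The prime $R$ is a summand of some anchored true library, so $d\in A_i-A_i$ for some $i$. Since $\varepsilon/w<1$, (5) and (7) show that some $i$-line lies in $\Sigma H$. Hence $d\in Z-Z$. But $Z$ and $R$ are distinct factors in one factorization of $\mathcal X$, which contradicts Lemma 1(b).

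All primes are therefore used, and $\Sigma H=\mathcal X-t$ for some function $t$. Suppose $t\ne0$. Lemma 4 with $S=\emptyset$ gives an assignment to at most one coordinate under which $f+t\notin\mathcal X$, that is, $f\notin\Sigma H$. This assignment has probability at least $w>\varepsilon$, contradicting (7).

Hence $\Sigma H=\mathcal X$, and Phase III returns its primes by Theorem 1.

*Step 5: the sample size.* For fixed $k,w$, both $\gamma$ and $\varepsilon$ are bounded below by positive constants. The three error probabilities sum to at most $\delta$ once $m$ exceeds a constant multiple of $\log\Lambda+n\log n+\log(1/\delta)$. This gives (a) and (b). ∎

### B.3 The Polynomial Algorithm

**Proof of Theorem 5.** A *formula* $\phi$ consists of an ordered list of at most $d$ variables and a subset of that list. Its value on a log-density $f=\log P$ is
$$\phi(f)=\sum_{V_i\text{ in the subset}}\log P(v_i\mid\text{variables before }V_i\text{ in the list}).$$
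There are at most $F=d(2n)^d$ formulas. By (2), the coordinate of each true district $\mathbf C$ is computed by a formula $\phi_{\mathbf C}$, whose list is $Pa(\mathbf C)$ in topological order and whose subset is $\mathbf C$.

The algorithm uses three independent batches, of sizes $m_1,m_2,m_3$.

*Candidates.* Let $B_\phi$ be the set of values of $\phi$ on the first batch. Discard $\phi$ if $|B_\phi|>k$. Except with probability $nk(1-w)^{m_1}$, we have $B_{\phi_{\mathbf C}}=A_{\mathbf C}$ for all $\mathbf C$. Assume this from now on.

*A membership test.* For a log-density $f$, let
$$\Phi(f)=\big(1,\ f,\ (\chi_{\phi,b}(f))_{\phi,\,b\in B_\phi}\big),\qquad \chi_{\phi,b}(f)=\mathbf 1[\phi(f)=b].$$
Call a function $f$ *certified* if it is a log-density and $\Phi(f)$ lies in the span of the vectors $\Phi$ of the second batch.

On $\mathcal X$, the entries of $\Phi$ satisfy the linear relations
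$$\sum_{b\in A_{\mathbf C}}\chi_{\phi_{\mathbf C},b}(f)=1\quad\text{for each }\mathbf C,\qquad f=\sum_{\mathbf C}\sum_{b\in A_{\mathbf C}}\chi_{\phi_{\mathbf C},b}(f)\,b.$$
These relations hold on the span as well, so every certified function belongs to $\mathcal X$. They also show that the span of $\Phi(\mathcal X)$ has dimension at most $D=1+kF$.

Among $m_2+1$ vectors in this span, at most $D$ lie outside the span of the others. By exchangeability, the uncertified members of $\mathcal X$ have expected probability at most $D/(m_2+1)$.

*Selection.* Keep $\phi$ if every member of the third batch is covered by $B_\phi$ within the set of certified functions. By (5), all $\phi_{\mathbf C}$ are kept, except with probability $m_3nD/(w(m_2+1))$. By Theorem 3, every kept $B_\phi$ is a factor of $\mathcal X$, except with probability $F(1-\gamma)^{m_3}$.

*Output.* Let $f_0$ be the first member of the third batch. For each kept $\phi$, take a certified translate of $B_\phi$ through $f_0$ and subtract $f_0$. The result is the anchored copy of $B_\phi$ in the factorization $\mathcal X=W+B_\phi$ of Section B.1. Split it into primes containing $0$, and return $f_0$ with all the distinct primes found.

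By Theorem 1, each returned set is a prime of $\mathcal X$ anchored at $f_0$. The formulas $\phi_{\mathbf C}$ supply all such primes.

Finally, choose
$$m_1=\Big\lceil\tfrac1w\log\tfrac{3nk}{\delta}\Big\rceil,\qquad m_3=\Big\lceil\tfrac1\gamma\log\tfrac{3F}{\delta}\Big\rceil,\qquad m_2=\Big\lceil\tfrac{3m_3nD}{w\delta}\Big\rceil.$$
The total error probability is at most $\delta$. Selection makes at most $k^2Fm_3$ membership tests, each using polynomially many operations. Splitting a set of size at most $k$ takes a number of operations that depends only on $k$. ∎

## C Connections with Previous Work

### C.1 Jaber et al. [9], Kocaoglu et al. [11] and Mooij et al. [15]

These works allow latent confounders and infer edge marks from independences and invariances under faithfulness. Our formulation starts from the mechanism identifiers of [9]. The results are complementary. Ψ-FCI accepts any c-faithful tuple of distributions and can orient edges inside a district. Our results need freely combinable mechanisms, hold for all parameter values, and recover the distributions of unseen environments.

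### C.2 Huang et al. [8], Perry et al. [16] and Guo et al. [7]

The idea that separately changing mechanisms reveal causal direction appears in these works. Their identification results assume a converse, such as faithfulness to an augmented or exchangeable graph. For finite families of positive densities, Corollary 2(a) reaches a conclusion of this kind without that assumption, and Theorem 1 covers arbitrary confounding.

Janzing and Garrido Mejia [10] define causal structure from a given set of elementary actions. Theorem 1 shows that a finite family has canonical elementary factors. The reversibility in Example 2 is familiar, and Dirichlet priors give a discrete counterpart [6].

### C.3 Bravo-Hermsdorff et al. [3], von Kügelgen et al. [22] and Zhang et al. [24]

The work in [3] extrapolates to new regimes in a factor model whose structure and regime labels are supplied. Theorem 4 learns the factors and the labels.

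The works [22, 24] identify latent causal variables from interventions with unknown targets, and [24] also predicts unseen combinations. They use single-node interventions together with faithfulness or genericity conditions. Theorem 4(b) allows confounding and many simultaneous targets. It recovers the prime factors and their combinations, and makes no claim to recover the latent variables.

### C.4 Mathematical Tools

Building a summand of a polytope by rescaling its edges goes back to Shephard [19]. Minkowski sums in which every sum of vertices is a vertex are studied in [5]. Theorem 1 is analogous to unique factorization for Cartesian products of connected graphs [17]. Definition 3 is a variant of the semi-random sources of [18]. The proof of Theorem 4 uses sample compression [12] and a comparison of hypotheses in the spirit of [4].
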